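\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\K}{\mathcal{K}}
\renewcommand{\thesection}{\Roman{section}}

\title{\bf Aperiodic Deterministic Perturbations for Stochastic Gradient Search under Arbitrary Stationary Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Random Direction Kiefer--Wolfowitz (RDKW) algorithm minimizes a function using one or two noisy measurements per iteration. It is known to converge when its random directions are replaced by a deterministic cycle, provided that the iterates stay bounded and the noise is a martingale difference sequence. We show that every such cycle diverges under some stationary Gaussian noise, and that multiplying successive cycles by the Rudin--Shapiro signs repairs this. The resulting algorithms converge almost surely under any additive stationary noise of finite variance, with no mixing or zero-mean condition. For objectives that grow at infinity with gradient bounded away from zero, boundedness of the iterates is proved rather than assumed. The error is of order $n^{-1/3}$, as for independent noise. Among sequences with suitably balanced moments, we characterize exactly those that attain this rate under all stationary noises: their exponential sums must be $O(\sqrt n)$ uniformly in the frequency. We also prove asymptotic normality for every square-integrable stationary function of an i.i.d.\ sequence, including long-memory noise, and convergence of bounded runs when the noise depends on the parameter through an ergodic environment.
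\end{abstract}

\section{Introduction}
Many engineering systems are tuned by trying a parameter $\theta\in\R^p$ and recording a noisy value of a cost $J(\theta)$. The aim is to minimize $J$ with few measurements. When the measurements come from one long simulation or from a running plant, their errors are correlated. They may contain oscillations of unknown frequency or have long memory.

The scheme of Kiefer and Wolfowitz \cite{kw} perturbs one coordinate at a time. The RDKW algorithm \cite{kc} and Simultaneous Perturbation Stochastic Approximation (SPSA) \cite{spall92} perturb all coordinates along a random direction. They need two measurements per iteration, or only one \cite{spall97}. In the one-measurement form, the value of the cost itself contributes to the variance.

Deterministic directions can cancel this contribution. In \cite{bfmw}, lexicographic and Hadamard cycles are used in two-timescale algorithms that average Markov simulation output. In \cite{wc} and \cite{xwf}, convergence is reduced to sample-path conditions involving the noise, and \cite{xwf} also treats asymptotic normality for periodic directions. In \cite{src}, Chandramouli, Prabuchandran, Reddy and Bhatnagar consider all cycles with zero sum and identity second moment, and construct one of the minimal length $p+1$. Their main theorems assert almost sure convergence of the one- and two-simulation algorithms, assuming bounded iterates and martingale difference noise. They leave rates and asymptotic normality for their class as open questions. In \cite{pbbfm}, rates are studied for algorithms that complete a cycle before each update, again under martingale difference noise. Recently, \cite{lm} stabilized one-measurement SPSA by a state-dependent perturbation size and accelerated it by filtering, with random directions and noise-free measurements.

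Random directions tolerate much more general noise. Any noise with bounded second moments is allowed if it is independent of the directions \cite{gran,apt}. Those arguments take an expectation over the directions, so they give nothing for a fixed sequence. To our knowledge, no explicit deterministic sequence was known to make RDKW converge under all stationary noises.

In this paper we give such a sequence and strengthen the convergence theorems of \cite{src}. The update rule is unchanged. We use the classical Rudin--Shapiro signs \cite{rudin,queff}. The passage from uniform bounds on exponential sums to weighted averages of stationary sequences comes from ergodic theory; see \cite{ds}. Our normality result is similar in spirit to the central limit theorem for Fourier transforms in \cite{pw}. The contributions are as follows.
\begin{itemize}
\item We prove stability and almost sure convergence of both algorithms under martingale difference noise plus arbitrary stationary noise. The range of power-law gains is the same as in \cite{src} (Theorem \ref{th:as}).
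\item We give a necessary and sufficient condition on the directions for the rate $n^{-1/3}$ to hold under all stationary noises (Theorem \ref{th:iff}). This exponent is minimax for third-order smoothness even with independent noise \cite{pt}.
\item We prove asymptotic normality without any condition on how fast the dependence decays (Theorem \ref{th:clt}).
\item We extend convergence of bounded runs to parameter-dependent ergodic noise (Theorem \ref{th:erg}).
\item We show that every periodic sequence of \cite{src} diverges under some stationary Gaussian noise (Theorem \ref{th:per}).
\end{itemize}

\section{Spectral Conditions on Deterministic Perturbations}
In this section we describe the recursions and the noise, and motivate the properties required of the perturbations $d_n\in\R^p$. Let $a_n$ be the step-size, $\delta_n$ the perturbation size, and $b_n=a_n/\delta_n$. Both algorithms have the form
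\begin{equation}\label{eq:rec}
\theta_{n+1}=\theta_n-b_nd_n\big(f_n(\theta_n)+Z_n\big),\qquad n\ge0,
\end{equation}
where
\[
f_n(\theta)=\begin{cases}
\frac12\big(J(\theta+\delta_nd_n)-J(\theta-\delta_nd_n)\big)&\text{for RDKW-2},\\
J(\theta+\delta_nd_n)&\text{for RDKW-1}.
\end{cases}
\]
For RDKW-1, $Z_n$ is the measurement error. For RDKW-2, it is half the difference of the two errors. We write $\|\cdot\|$ for the Euclidean norm and $\|Y\|_{L^2}=(\E\|Y\|^2)^{1/2}$.

Following Bochner \cite{boch}, call a real random sequence $(X_n)$ \emph{V-bounded} with constant $\sigma$ if
\begin{equation}\label{eq:V}
\Big\|\sum_nc_nX_n\Big\|_{L^2}\le\sigma\sup_\omega\Big|\sum_nc_ne^{\ii\omega n}\Big|
\end{equation}
for all finitely supported real $(c_n)$. In particular $\|X_n\|_{L^2}\le\sigma$. Martingale differences with bounded variances are V-bounded, by Parseval's identity. So is every weakly stationary sequence, centered or not, with $\sigma^2=\E X_0^2$. Indeed, by Herglotz's theorem the squared left side of \eqref{eq:V} is the integral of $|\sum c_ne^{\ii\omega n}|^2$ against a measure of mass $\E X_0^2$. Finite sums of V-bounded sequences are V-bounded, however they depend on each other.

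The noise enters \eqref{eq:rec} through sums of $d_nZ_n$. By \eqref{eq:V}, these sums are small if $(d_n)$ does not concentrate at any frequency. Fix a block length $P$ and let $B_k=\{kP,\dots,kP+P-1\}$. We consider the following properties.
\begin{enumerate}[label=\textbf{P\arabic*.}]
\item $\sum_{n\in B_k}d_nd_n^T=PI$ for every $k$.
\item $\sum_{n\in B_k}d_n=0$ for every $k$.
\item There is $C$ such that $\sup_\omega\big\|\sum_{n=m}^{m+N-1}d_ne^{\ii\omega n}\big\|\le C\sqrt N$ for all $m\ge0$ and $N\ge1$.
\item $\sum_{n<N}d_n\otimes d_n\otimes d_n=O(\sqrt N)$.
\end{enumerate}

\begin{remark}
P1 implies $\|d_n\|^2\le P$. The analysis in \cite{src} uses P1 and P2 on \emph{every} window of length $P$, which forces $d_{n+P}=d_n$. We impose them only on aligned blocks. This leaves room for P3, which no nonzero periodic sequence satisfies. P2 is needed only for RDKW-1, and P4 only for its rate.
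\end{remark}

\section{Construction of Aperiodic Perturbations}
\subsection{Signed cycles}
Let $u_0,\dots,u_{P-1}$ satisfy $\sum_lu_lu_l^T=PI$ and $\sum_lu_l=0$. The shortest choice, due to \cite{src}, has $P=p+1$. It consists of the columns of
\[
\sqrt{p+1}\,(I+\mathbf 1\mathbf 1^T)^{-1/2}\,[\,I,\,-\mathbf 1\,],
\]
where $\mathbf 1\in\R^p$ is the vector of ones. The Rudin--Shapiro sign $r_k$ is $+1$ or $-1$ according as the binary expansion of $k$ contains an even or odd number of (possibly overlapping) blocks $11$. The \emph{signed cycle} is the sequence
\begin{equation}\label{eq:signed}
d_{kP+l}=r_ku_l,\qquad k\ge0,\quad 0\le l<P.
\end{equation}

\subsection{The resulting algorithms}
At iteration $n=kP+l$, set $d_n=r_ku_l$. RDKW-1 takes a measurement $y_n^+$ at $\theta_n+\delta_nd_n$ and subtracts $b_ny_n^+d_n$ from $\theta_n$. RDKW-2 also takes a measurement $y_n^-$ at $\theta_n-\delta_nd_n$ and subtracts $b_n(y_n^+-y_n^-)d_n/2$. The only extra work over \cite{src} is one sign per cycle. Nothing about the noise needs to be known.

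\section{Convergence Analysis}
We first verify the properties of the construction. We then state the assumptions and prove convergence, the rate, and asymptotic normality. The letter $C$ denotes constants that do not depend on the iteration index. The first lemma is classical \cite{rudin,queff}; we include its short proof.

\begin{lemma}\label{le:rs}
(a) $|\sum_{k\in \mathcal I}r_ke^{\ii\omega k}|\le10\sqrt{|\mathcal I|}$ for every interval $\mathcal I$ of indices and every $\omega$.
(b) $\sum_{k<N}r_kr_{k+h}=O(\log N)$ for each fixed $h\ge1$.
\end{lemma}
\begin{proof}
(a) Put $\Phi_0^\pm=1$ and $\Phi^\pm_{j+1}(z)=\Phi^+_j(z)\pm z^{2^j}\Phi^-_j(z)$. By the parallelogram law, $|\Phi_j^+|^2+|\Phi_j^-|^2=2^{j+1}$ on $|z|=1$. By induction, $\Phi_j^+$ has coefficients $r_0,\dots,r_{2^j-1}$, and for $j\ge1$ the polynomial $\Phi_j^-$ has the same coefficients with the second half negated. The digit rule shows that the signs on $[m2^j,(m+1)2^j)$ are the coefficients of $r_m\Phi_j^+$ for even $m$ and of $r_m\Phi_j^-$ for odd $m$. Any interval is a disjoint union of such dyadic intervals, at most two of each length. Finally, $2\sum_{2^j\le|\mathcal I|}2^{(j+1)/2}\le10\sqrt{|\mathcal I|}$.

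(b) Let $S_h^\pm(N)=\sum_{k<N}(\pm1)^kr_kr_{k+h}$ and $N'=\lfloor N/2\rfloor$. The identities $r_{2k}=r_k$ and $r_{2k+1}=(-1)^kr_k$ give, up to $O(1)$,
\[
S^\pm_{2g}(N)=(1\pm(-1)^g)S^+_g(N'),\qquad S^\pm_{2g+1}(N)=(-1)^gS^-_g(N')\pm S^-_{g+1}(N').
\]
Since $S_0^-=O(1)$, the case $g=0$ gives $S_1^\pm=O(\log N)$. Induction on $h$ gives the rest.
\end{proof}

\begin{lemma}\label{le:props}
The signed cycle \eqref{eq:signed} satisfies P1--P4.
\end{lemma}
\begin{proof}
P1 and P2 are unaffected by signs. The matrix with columns $u_l$ has operator norm $\sqrt P$, so $\hat u(\omega)=\sum_lu_le^{\ii\omega l}$ has norm at most $P$. The complete blocks in a window of length $N$ contribute $\hat u(\omega)\sum_kr_ke^{\ii\omega Pk}$, of norm at most $10\sqrt{PN}$. There are at most two incomplete blocks, and each contributes at most $\sqrt{PN}$. This proves P3. Since $r_k^3=r_k$, P4 follows from Lemma \ref{le:rs}(a) at $\omega=0$.
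\end{proof}

From now on $(d_n)$ is any deterministic sequence satisfying P1, and also P2 in the case of RDKW-1. All statements apply to both algorithms. Let $\K=\{\theta:\nabla J(\theta)=0\}$. We use the following assumptions.
\begin{enumerate}[label=\textbf{B\arabic*.}]
\item $\nabla J$ is $L$-Lipschitz and $J(\K)$ has empty interior. For RDKW-1, $J$ is also Lipschitz.
\item The positive gains satisfy $a_n,\delta_n\to0$, $\sum a_n=\infty$, $\sum b_n^2<\infty$, $a_{n+1}/a_n\to1$ and $b_{n+1}/b_n\to1$. The sequence $b_n$ is nonincreasing.
\item $J(\theta)\to\infty$ and $\liminf\|\nabla J(\theta)\|>0$ as $\|\theta\|\to\infty$.
\item $Z_n=M_{n+1}+X_n$, where $(X_n)$ is V-bounded. The $M_{n+1}$ are martingale differences for a filtration $(\mathcal F_n)$ to which $(\theta_n)$ is adapted, with $\E[M_{n+1}^2\mid\mathcal F_n]\le K$.
\item $\K=\{\theta^*\}$ and $J$ is $C^3$ near $\theta^*$. The gains are $a_n=a/(n+1)$ and $\delta_n=c(n+1)^{-1/6}$ with $a,c>0$. With $H=\nabla^2J(\theta^*)$, the least eigenvalue $\lambda$ of $A=aH$ exceeds $1/3$.
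\end{enumerate}

\begin{remark}
B2 is the gain assumption of \cite{src} with monotonicity added. Monotonicity is not used for RDKW-2 with $X\equiv0$. For RDKW-1 it controls $\sum_{n\in B_k}b_nd_n$. The ratio condition alone bounds this sum by $o(b_{kP})$, which need not be negligible against $a_{kP}$. The Lipschitz condition on $J$ is also assumed in \cite{src}; without it the one-simulation algorithm can diverge on a quadratic \cite[Prop.~1]{lm}. B5 is used only for rates.
\end{remark}

\begin{remark}
The conclusion in \cite{src} is stated for the set of local minima. This needs a further hypothesis: noise-free RDKW-2 never leaves the origin when $J$ is even, although the origin may be a local maximum. We therefore state convergence to $\K$. If every critical point is a local minimum, the two conclusions agree, and $J(\K)$ is countable.
\end{remark}

We use the following form of the ODE method \cite[Prop.~4.1, Thm.~5.7, Prop.~6.4]{ben}.

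\begin{lemma}\label{le:ode}
Assume B1. Let $x_{k+1}=x_k-\eta_k\nabla J(x_k)+\rho_k$ be a bounded sequence, with $0<\eta_k\to0$ and $\sum\eta_k=\infty$. Suppose that, for every $T>0$,
\begin{equation}\label{eq:kc}
\lim_{k\to\infty}\ \sup\Big\{\Big\|\sum_{j=k}^l\rho_j\Big\|:\sum_{j=k}^l\eta_j\le T\Big\}=0.
\end{equation}
Then $\operatorname{dist}(x_k,\K)\to0$.
\end{lemma}

The next lemma describes one block. Put
\[
x_k=\theta_{kP},\quad \eta_k=Pa_{kP},\quad m_k=\sum_{n\in B_k}|Z_n|,\quad V_k=\sum_{n\in B_k}b_nd_nZ_n.
\]
For RDKW-2 let $\Psi=1+\|\nabla J\|$ and $F_k=\sum_{n\in B_k}b_nd_nf_n$. For RDKW-1 let $\Psi=1+|J|$ and $F_k=\sum_{n\in B_k}b_nd_n(f_n-J)$.

\begin{lemma}\label{le:block}
Under B1 and B2, $\|\theta_n-x_k\|\le Cb_{kP}(\Psi(x_k)+m_k)$ for $n\in B_k$, and
\begin{equation}\label{eq:block}
x_{k+1}=x_k-F_k(x_k)-V_k+R_k,\qquad\|R_k\|\le\kappa_k\Psi(x_k),
\end{equation}
where $\kappa_k=C\big(b_{kP}^2(1+m_k)+b_{kP}-b_{(k+1)P}\big)$. Moreover, uniformly in $x$,
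\begin{equation}\label{eq:drift}
\|F_k(x)-\eta_k\nabla J(x)\|=o(\eta_k)\,(1+\|\nabla J(x)\|).
\end{equation}
\end{lemma}
\begin{proof}
In both cases $f_n$ is $C$-Lipschitz and $|f_n|\le C\Psi$. Hence, for $n\in B_k$,
\[
\|\theta_{n+1}-x_k\|\le(1+Cb_{kP})\|\theta_n-x_k\|+Cb_{kP}(\Psi(x_k)+|Z_n|).
\]
Iterating at most $P$ times gives the first claim. Replacing $f_n(\theta_n)$ by $f_n(x_k)$ throughout the block therefore costs at most $Cb_{kP}^2(\Psi(x_k)+m_k)$. For RDKW-1 there is the further term $J(x_k)\sum_{B_k}b_nd_n$, which equals $J(x_k)\sum_{B_k}(b_n-b_{kP})d_n$ by P2. This proves \eqref{eq:block}. Taylor's formula gives $F_k(x)=\sum_{B_k}a_n(d_nd_n^T\nabla J(x)+O(\delta_n))$, so \eqref{eq:drift} follows from P1 and B2.
\end{proof}

\begin{lemma}\label{le:path}
Assume B1 and B2. Consider a sample path on which $\sum b_nd_nZ_n$ converges and $\sum b_n^2Z_n^2<\infty$. If $(x_k)$ is bounded, then $(\theta_n)$ is bounded and $\operatorname{dist}(\theta_n,\K)\to0$. Under B3, $(x_k)$ is bounded.
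\end{lemma}
\begin{proof}
On this path $\sum\kappa_k<\infty$, $b_{kP}m_k\to0$, and $w_k=\sum_{j\ge k}V_j\to0$. If $(x_k)$ is bounded, then \eqref{eq:block} and \eqref{eq:drift} give \eqref{eq:kc}. Lemmas \ref{le:ode} and \ref{le:block} then prove the first assertion.

Assume B3. Set $\tilde x_k=x_k-w_k$, $G_k=\nabla J(\tilde x_k)$ and $Q_k=1+J(\tilde x_k)-\inf J$. Since $\Psi\ge1$ is Lipschitz, $\Psi(x_k)\le2\Psi(\tilde x_k)$ for large $k$. We have $\tilde x_{k+1}=x_k'+R_k$, where
\[
\|x_k'-\tilde x_k+\eta_kG_k\|=o(\eta_k)(1+\|G_k\|).
\]
As $\nabla J$ is Lipschitz, $J(x_k')\le J(\tilde x_k)-\eta_k(\|G_k\|^2/2-o(1))$.

Next, $J(\tilde x_{k+1})-J(x_k')\le C\kappa_kQ_k$ for large $k$. For RDKW-1 this holds because $J$ is Lipschitz and $\Psi(\tilde x_k)\le CQ_k$. For RDKW-2 the difference is at most
\[
\|\nabla J(x_k')\|\|R_k\|+\tfrac L2\|R_k\|^2\le C\kappa_k(1+\|G_k\|^2),
\]
and $\|G_k\|^2\le2LQ_k$. Thus
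\[
Q_{k+1}\le(1+C\kappa_k)Q_k-\eta_k\big(\|G_k\|^2/2-o(1)\big).
\]
By B3 there is $Q_*$ such that $\|G_k\|$ is bounded away from zero whenever $Q_k\ge Q_*$. Considering the cases $Q_k\ge Q_*$ and $Q_k<Q_*$, we obtain for large $k$
\[
\max(Q_{k+1},Q_*+1)\le(1+C\kappa_k)\max(Q_k,Q_*+1).
\]
So $(Q_k)$ is bounded. By B3, so are $(\tilde x_k)$ and $(x_k)$.
\end{proof}

Part (a) of the next lemma is the Rademacher--Menshov argument.

\begin{lemma}\label{le:series}
Let $Y_n$ take values in a separable Hilbert space. The series $\sum b_nY_n$ converges almost surely in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item $\|\sum_{n\in \mathcal I}Y_n\|_{L^2}\le C\sqrt{|\mathcal I|}$ for all intervals $\mathcal I$, $b_n>0$ is nonincreasing, and $\sum b_n^2\log^2(n+2)<\infty$.
\item $\|\sum_{n<N}Y_n\|_{L^2}\le C\sqrt N$ for all $N$, $\sup_n\|Y_n\|_{L^2}<\infty$, and $b_n=(n+1)^{-5/6}$.
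\end{enumerate}
\end{lemma}
\begin{proof}
(a) An initial segment of $[2^j,2^{j+1})$ is a union of dyadic intervals, at most one of each length. For each length, the largest norm of the corresponding sums has second moment at most $C2^j$. So the maximal partial sum over $[2^j,2^{j+1})$ has $L^2$ norm at most $C(j+1)2^{j/2}$.

Put $q_j=2^{j/2}b_{2^j}$. By summation by parts, the maximal weighted partial sum has $L^2$ norm at most $C(j+1)q_j$, and the complete weighted sum has $L^2$ norm at most $Cq_j$. Monotonicity gives $\sum(j+1)^2q_j^2<\infty$, and then $\sum q_j<\infty$ by Cauchy--Schwarz. Almost surely, therefore, the maxima tend to zero and the complete sums are absolutely summable.

(b) Let $S_N=\sum_{n<N}Y_n$. Since $\sum(b_{n-1}-b_n)\E\|S_n\|<\infty$, it suffices to prove $b_NS_N\to0$ almost surely. For $j^2\le N<(j+1)^2$, we have $b_N\|S_N\|\le b_{j^2}(\|S_{j^2}\|+\sum_{j^2\le n<(j+1)^2}\|Y_n\|)$. The right side has second moment $O(j^{-4/3})$, which is summable.
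\end{proof}

We can now prove the convergence theorem.

\begin{theorem}\label{th:as}
Assume B1, B2 and B4. If $X\not\equiv0$, assume also P3 and $\sum b_n^2\log^2(n+2)<\infty$.
\begin{enumerate}[label=(\alph*)]
\item Under B3, almost surely $\sup_n\|\theta_n\|<\infty$ and $\operatorname{dist}(\theta_n,\K)\to0$, from every initial point.
\item Without B3, and with the variance bound in B4 relaxed to $K(1+\|\theta_n\|^2)$, we have $\operatorname{dist}(\theta_n,\K)\to0$ almost surely on the event $\{\sup_n\|\theta_n\|<\infty\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The sum $\sum b_n^2\E[M_{n+1}^2\mid\mathcal F_n]$ is finite almost surely in (a), and on the stated event in (b). Where it is finite, $\sum b_nd_nM_{n+1}$ and $\sum b_n^2M_{n+1}^2$ converge almost surely, by martingale convergence. By P3 and \eqref{eq:V} applied to each coordinate, $Y_n=d_nX_n$ satisfies Lemma \ref{le:series}(a). Also $\E\sum b_n^2X_n^2<\infty$. Lemma \ref{le:path} completes the proof.
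\end{proof}

The setting of \cite{src} is part (b) with $X\equiv0$ and periodic directions. For $a_n\propto(n+1)^{-\alpha}$ and $\delta_n\propto(n+1)^{-\gamma}$, the logarithm costs nothing. The conditions are $\gamma>0$ and $\gamma+\frac12<\alpha\le1$, exactly as in \cite{src}.

We turn to rates and assume B5. Define
\[
\zeta_k=\sum_{n\in B_k}d_nZ_n,\quad g_k=\frac12\sum_{n\in B_k}d_n(d_n^THd_n),\quad \tau_k=\frac16\sum_{n\in B_k}d_n\nabla^3J(\theta^*)[d_n,d_n,d_n],
\]
except that $g_k=0$ for RDKW-2. With $n_k=(k+1)P$, put
\[
v_k=\frac ac\,n_k^{-5/6}\zeta_k+ac\,n_k^{-7/6}g_k+ac^2n_k^{-4/3}\tau_k,\qquad z_k=-\sum_{j=0}^{k-1}t_j^Av_j .
\]
Here $t_j=(j+1)/k$ and $t^A=\exp(A\log t)$, and we write $A-s$ for $A-sI$. Then
\begin{equation}\label{eq:zrec}
z_{k+1}=\Big(\frac k{k+1}\Big)^Az_k-v_k,
\end{equation}
and
\begin{equation}\label{eq:z}
-(kP)^{1/3}z_k=\frac{a}{c\sqrt{kP}}\sum_{j<k}t_j^{A-5/6}\zeta_j+\frac{ac}{(kP)^{5/6}}\sum_{j<k}t_j^{A-7/6}g_j+\frac{ac^2}{kP}\sum_{j<k}t_j^{A-4/3}\tau_j.
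\end{equation}
The following linearization assumes no bound on $z_k$. This lets us use it for necessity as well as sufficiency.

\begin{lemma}\label{le:lin}
Assume B1, B5, $\sup_n\E Z_n^2<\infty$, and $\theta_n\to\theta^*$ almost surely. Let $s_k=1+\max_{1\le j\le k}j^{1/3}\|z_j\|_{L^2}$. Then $k^{1/3}(x_k-\theta^*-z_k)/s_k\to0$ in probability.
\end{lemma}
\begin{proof}
Write $e_k=x_k-\theta^*$. Expand $F_k(x_k)$ using Taylor's formula of order three for $J$ at $x_k$, and substitute
\[
\nabla J(x_k)=He_k+o(\|e_k\|),\quad\nabla^2J(x_k)=H+O(\|e_k\|),\quad\nabla^3J(x_k)=\nabla^3J(\theta^*)+o(1).
\]
Replacing $n+1$ by $n_k$ in the gains on $B_k$ makes a relative error $O(1/k)$. Also $R_k=O(k^{-5/3}(1+m_k))$ and $(k/(k+1))^A=I-A/k+O(k^{-2})$. So \eqref{eq:block} and P1 give
\[
e_{k+1}=\Big(\frac k{k+1}\Big)^Ae_k-v_k+\rho_k,\qquad \|\rho_k\|\le\frac{\epsilon_k}k\big(\|e_k\|+k^{-1/3}(1+m_k)\big),
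\]
where $\epsilon_k\to0$ almost surely. Fix $\mu\in(1/3,\lambda)$ and put $\Delta_k=e_k-z_k$. Subtracting \eqref{eq:zrec}, we find that almost surely, for large $k$,
\[
\|\Delta_{k+1}\|\le\Big(\frac k{k+1}\Big)^\mu\|\Delta_k\|+\frac{\epsilon_k}k\big(\|z_k\|+k^{-1/3}(1+m_k)\big).
\]
Hence, for each $\epsilon>0$, there is a finite random $C_\epsilon$ with $k^{1/3}\|\Delta_k\|\le C_\epsilon k^{1/3-\mu}+\epsilon U_k$ for all $k$, where
\[
U_k=k^{1/3-\mu}\sum_{j=1}^{k-1}\frac{(j+1)^\mu}{j}\big(\|z_j\|+j^{-1/3}(1+m_j)\big).
\]
Since $\mu>1/3$, we have $\E U_k\le Cs_k$. Apply Markov's inequality, let $k\to\infty$, and then let $\epsilon\to0$.
\end{proof}

Let $\mathcal G$ be the class of centered stationary Gaussian sequences that have a spectral density. All of them are mixing in the sense of ergodic theory.

\begin{lemma}\label{le:ubp}
Let $D_k(\omega)=\sum_nc_{k,n}e^{\ii\omega n}$ be finite sums with $c_{k,n}\in\R^p$. If $\sup_{k,\omega}\|D_k(\omega)\|=\infty$, then $\sup_k\|\sum_nc_{k,n}Z_n\|_{L^2}=\infty$ for some $Z\in\mathcal G$.
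\end{lemma}
\begin{proof}
The functionals $\psi\mapsto\int\|D_k\|^2\psi$ on $L^1(-\pi,\pi)$ have unbounded norms. By the uniform boundedness principle they are unbounded at some $\psi$. Take $Z$ with spectral density $|\psi(\omega)|+|\psi(-\omega)|$.
\end{proof}

\begin{theorem}\label{th:iff}
Assume B1, B3 and B5, and for RDKW-1 also P4. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\sup_\omega\|\sum_{n<N}d_ne^{\ii\omega n}\|=O(\sqrt N)$.
\item For every V-bounded noise $Z$, $\theta_n\to\theta^*$ almost surely and $n^{1/3}(\theta_n-\theta^*)$ is bounded in probability.
\item The two conclusions of (ii) hold for every $Z\in\mathcal G$.
\end{enumerate}
In particular, (ii) holds for every signed cycle.
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). By \eqref{eq:V}, $\|\sum_{n<N}d_nZ_n\|_{L^2}\le C\sigma\sqrt N$. Also $\E\sum b_n^2Z_n^2<\infty$. Lemmas \ref{le:series}(b) and \ref{le:path} give $\theta_n\to\theta^*$ almost surely.

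If $\|\sum_{j<l}Y_j\|_{L^2}\le K'\sqrt l$ for all $l$, summation by parts gives, for real $\nu$,
\begin{equation}\label{eq:abel}
\Big\|\sum_{j<k}t_j^\nu Y_j\Big\|_{L^2}\le C_\nu K'\Big(\sqrt k+k^{-\nu}\sum_{l=1}^kl^{\nu-1/2}\Big).
\end{equation}
The bracket is $O(\sqrt k)$ if $\nu>-1/2$, and $o(k^{5/6})$ if $\nu>-5/6$. Apply this in an eigenbasis of $A$, whose eigenvalues exceed $1/3$. The first term of \eqref{eq:z} has $L^2$ norm at most $C\sigma$. The second tends to zero, by P4. The third is bounded, because the $\tau_j$ are bounded and $\lambda-4/3>-1$. So $(s_k)$ is bounded, and Lemma \ref{le:lin} gives the rate along $n=kP$. By Lemma \ref{le:block}, $n^{1/3}\|\theta_n-x_{\lfloor n/P\rfloor}\|\to0$ in probability, which gives it for all $n$.

(ii)$\Rightarrow$(iii) holds because stationary sequences are V-bounded.

(iii)$\Rightarrow$(i). Fix $Z\in\mathcal G$. Each $z_k$ is Gaussian, so $\E\|z_k\|^4\le3(\E\|z_k\|^2)^2$. By the Paley--Zygmund inequality, $\|z_k\|^2\ge\frac12\E\|z_k\|^2$ with probability at least $1/12$.

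Suppose $s_k\to\infty$. There are infinitely many $k$ with $k^{1/3}\|z_k\|_{L^2}=s_k-1$. Along them, Lemma \ref{le:lin} gives $k^{1/3}\|x_k-\theta^*\|\ge s_k/4$ with probability at least $1/12-o(1)$. This contradicts (iii). Thus $\|z_k\|_{L^2}=O(k^{-1/3})$.

By \eqref{eq:zrec},
\[
\sum_{j<k}(j+1)^{5/6}v_j=-k^{5/6}z_k+\sum_{j=1}^{k-1}\Big[(j+1)^{5/6}\Big(\frac j{j+1}\Big)^A-j^{5/6}I\Big]z_j .
\]
The square bracket is $O(j^{-1/6})$, so the right side has $L^2$ norm $O(\sqrt k)$. Centering the left side leaves a nonzero constant times $\sum_{n<kP}d_nZ_n$. Hence $\|\sum_{n<N}d_nZ_n\|_{L^2}=O(\sqrt N)$ for every $Z\in\mathcal G$. Lemma \ref{le:ubp}, applied to $N^{-1/2}\sum_{n<N}d_ne^{\ii\omega n}$, gives (i).
\end{proof}

The next theorem covers all stationary moving averages of i.i.d.\ variables with square-summable coefficients, and all square-integrable functions of these. It allows long memory of any strength, at any frequency.

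\begin{theorem}\label{th:clt}
Assume B1, B3 and B5, and use a signed cycle. Let $Z_n=\phi((\chi_{n+i})_{i\in\mathbb Z})$, where the $\chi_i$ are i.i.d., $\phi$ is measurable and $\E Z_0^2<\infty$. Put
\[
\beta=\frac1{6P}\sum_lu_l\nabla^3J(\theta^*)[u_l,u_l,u_l],\qquad\Gamma=\frac1P\operatorname{Cov}\Big(\sum_lu_lZ_l\Big).
\]
Then $n^{1/3}(\theta_n-\theta^*)$ converges in distribution to $\mathcal N\big(-ac^2(A-\tfrac13)^{-1}\beta,\ \Sigma\big)$, where
\[
(A-\tfrac13)\Sigma+\Sigma(A-\tfrac13)=\frac{a^2}{c^2}\,\Gamma .
\]
\end{theorem}
\begin{proof}
By Lemma \ref{le:lin} and the preceding proof, it suffices to find the limit of \eqref{eq:z}. Its second term tends to zero. Since $\tau_j=P\beta$, its third term is a Riemann sum converging to $ac^2(A-\frac13)^{-1}\beta$. Its first term is $a/c$ times
\[
T_k(Z)=(kP)^{-1/2}\sum_{j<k}r_jW(t_j)Y_j,\qquad W(t)=t^{A-5/6},\quad Y_j=\sum_lu_lZ_{jP+l}.
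\]
The sequence $(Y_j)$ is stationary, and it is centered because $\sum u_l=0$. As $\lambda>1/3$, we have $\max_j\|W(t_j)\|=o(\sqrt k)$ and
\begin{equation}\label{eq:W}
\frac1k\sum_{j:\,t_j\le\epsilon}\|W(t_j)\|^2\le C\epsilon^{2\lambda-2/3}\qquad(0<\epsilon\le1).
\end{equation}

Suppose first that $\phi$ depends on finitely many coordinates. Then $C_h=\E Y_0Y_h^T$ vanishes for large $|h|$. The contribution of lag $h$ to the covariance of $T_k$ is
\[
\frac1{kP}\sum_jr_jr_{j+h}W(t_j)C_hW(t_{j+h}).
\]
Discard the terms with $t_j\le\epsilon$ using \eqref{eq:W} and Cauchy--Schwarz, and approximate $W$ uniformly on $[\epsilon,1]$ by step functions. By Lemma \ref{le:rs}(b), each lag $h\ne0$ contributes $o(1)$. Lag zero contributes $\int_0^1W\Gamma W\,dt+o(1)$.

We now apply Orey's theorem \cite{orey}. It states that the row sums of a centered array with a fixed dependence range are asymptotically normal if the sums of second moments are bounded, the Lindeberg condition holds, and the variances of the row sums converge. For each linear functional of $T_k$, the first condition follows from \eqref{eq:W}. The second then follows because the $Y_j$ have a common square-integrable law and the largest weight tends to zero. Thus $T_k\Rightarrow\mathcal N(0,\int_0^1W\Gamma W\,dt)$.

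For general $\phi$, let $Z_n^{(m)}=\E[Z_n\mid\chi_{n-m},\dots,\chi_{n+m}]$. The difference $Z-Z^{(m)}$ is stationary, so it is V-bounded with constant $\sigma_m=\|Z_0-Z_0^{(m)}\|_{L^2}$, and $\sigma_m\to0$. By P3 and \eqref{eq:abel},
\[
\sup_k\|T_k(Z)-T_k(Z^{(m)})\|_{L^2}\le C\sigma_m.
\]
No rate for $\sigma_m$ is needed here. The matrices $\Gamma$ of $Z^{(m)}$ converge to that of $Z$, so the limit law extends to $Z$. Finally, integration in an eigenbasis of $A$ shows that $\Sigma=(a/c)^2\int_0^1W\Gamma W\,dt$ solves the stated equation.
\end{proof}

Only covariances within one cycle appear in $\Gamma$. The limit is therefore the same as if the noise in different cycles were independent.

So far the correlated noise has been additive. We finally consider measurements $y_n^\pm=h(\theta_n\pm\delta_nd_n,\xi_n^\pm)$, with $h$ measurable and $\E h(\theta,\xi_n^\pm)=J(\theta)$. Write $\xi_n=(\xi_n^+,\xi_n^-)$ for RDKW-2 and $\xi_n=\xi_n^+$ for RDKW-1.

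\begin{theorem}\label{th:erg}
Let $(\xi_n)$ be strictly stationary, and let the sequence of its blocks $(\xi_n)_{n\in B_k}$ be ergodic. With $s=\lfloor p/2\rfloor+2$, suppose that $h(\cdot,\xi)$ is $C^s$ and that $\E\|h(\cdot,\xi_0^\pm)\|^2_{C^s(\mathcal B)}<\infty$ for every closed ball $\mathcal B$. Assume B1. Use a signed cycle, $a_n=a/(n+1)$ and $\delta_n=c(n+1)^{-\gamma}$ with $0<\gamma<1/4$. Then $\operatorname{dist}(\theta_n,\K)\to0$ almost surely on $\{\sup_n\|\theta_n\|<\infty\}$.
\end{theorem}
\begin{proof}
It suffices to work on the event that all iterates and measurement points lie in a fixed ball $\mathcal B$. Let $K_k$ be one plus the sum of the $C^s(\mathcal B)$ norms of the functions measured in block $k$. This sequence is stationary, ergodic and square integrable.

For RDKW-1 set $h_n^0=h(\cdot,\xi_n^+)$ and $h_n^1=\nabla h(\cdot,\xi_n^+)$. For RDKW-2 set $h_n^0=\frac12(h(\cdot,\xi_n^+)-h(\cdot,\xi_n^-))$ and $h_n^1=\frac12(\nabla h(\cdot,\xi_n^+)+\nabla h(\cdot,\xi_n^-))$. Define
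\[
\Lambda_k=\sum_lu_lh^0_{kP+l},\qquad \Xi_k=\sum_lu_lu_l^Th^1_{kP+l}-P\nabla J .
\]
The displacement during block $k$ is at most $Cb_{kP}K_k$. Taylor's formula gives
\[
x_{k+1}=x_k-\eta_k\nabla J(x_k)-b_{kP}r_k\Lambda_k(x_k)-a_{kP}\Xi_k(x_k)+R_k',
\]
with $\|R_k'\|\le C(k^{2\gamma-2}+k^{-1-\gamma})K_k^2$. This bound is almost surely summable. By Lemma \ref{le:ode}, and since $b_{kP}K_k\to0$ almost surely, it remains to check \eqref{eq:kc} for the other two error terms.

The sequence $(\Lambda_k)$ is stationary and square integrable in the Sobolev space $\mathcal H=H^s(\mathcal B;\R^p)$. This space embeds in $C^1(\mathcal B;\R^p)$ because $s>p/2+1$. Applying \eqref{eq:V} and Lemma \ref{le:rs}(a) in an orthonormal basis gives $\E\|\sum_{j\in \mathcal I}r_j\Lambda_j\|_{\mathcal H}^2\le C|\mathcal I|$. By Lemma \ref{le:series}(a), the tails $\Omega_k=\sum_{j\ge k}b_{jP}r_j\Lambda_j$ exist and tend to zero in $\mathcal H$ almost surely. Summing over the intervals $[2^ik,2^{i+1}k)$ gives $\E\|\Omega_k\|^2_{\mathcal H}\le Ck^{2\gamma-1}$. Now
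\[
b_{kP}r_k\Lambda_k(x_k)=\big[\Omega_k(x_k)-\Omega_{k+1}(x_{k+1})\big]+\big[\Omega_{k+1}(x_{k+1})-\Omega_{k+1}(x_k)\big].
\]
The first bracket telescopes. The second is bounded by $Cb_{kP}K_k\|\Omega_{k+1}\|_{\mathcal H}$, whose expectation is $O(k^{2\gamma-3/2})$ and hence summable. So $\sum b_{kP}r_k\Lambda_k(x_k)$ converges.

The sequence $(\Xi_k)$ is centered and ergodic in $C(\mathcal B;\R^p)$. By the ergodic theorem in separable Banach spaces, $\|\sum_{j<k}\Xi_j\|_\infty=o(k)$ almost surely. Fix $\epsilon\in(0,1)$. Uniformly for $k\le l\le(1+\epsilon)k$, summation by parts and Birkhoff's theorem give
\[
\Big\|\sum_{j=k}^la_{jP}\Xi_j\Big\|_\infty=o(1),\qquad\sum_{j=k}^la_{jP}K_j\le C\epsilon+o(1).
\]
The recursion then yields $\|x_l-x_k\|\le C\epsilon+o(1)$. Since $\Xi_j$ is $CK_j$-Lipschitz, $\|\sum_{j=k}^la_{jP}\Xi_j(x_j)\|\le C\epsilon^2+o(1)$. A window in \eqref{eq:kc} splits into $O((1+T)/\epsilon)$ such intervals. Letting $\epsilon\to0$ proves \eqref{eq:kc}.
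\end{proof}

\section{Comparison with Periodic and Random Perturbations}
\subsection{Periodic perturbations}
The following theorem shows that Theorem \ref{th:as} cannot hold for any cycle of \cite{src}, whatever its length. This includes the lexicographic, Hadamard and circulant cycles.

\begin{theorem}\label{th:per}
Assume B1 and B2, and let $d_{kP+l}=u_l$ for all $k$. There is a noise $Z\in\mathcal G$, of arbitrarily small variance, under which $\sup_n\|\theta_n\|=\infty$ almost surely.
\end{theorem}
\begin{proof}
The discrete Fourier transform is invertible, so $\hat u(\omega_0)\ne0$ for some multiple $\omega_0$ of $2\pi/P$. Let $k'>k$ be the first index with $\sum_{j=k}^{k'-1}\eta_j\ge1$. By B2, $\sum_{n\in B_j}b_nd_ne^{\ii\omega_0n}=b_{jP}(\hat u(\omega_0)+o(1))$. Hence, for large $k$,
\[
\Big\|\sum_{n=kP}^{k'P-1}b_nd_ne^{\ii\omega_0n}\Big\|\ge\frac{\|\hat u(\omega_0)\|}{2P\sup_{n\ge kP}\delta_n}\longrightarrow\infty .
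\]
By Lemma \ref{le:ubp}, there is $Z\in\mathcal G$ for which the centered Gaussian vectors $N_k=\sum_{j=k}^{k'-1}V_j$ have unbounded second moments. This remains true after rescaling $Z$. For each $R$ we have $\inf_k\Pr(\|N_k\|\le R)=0$, so $\sup_k\|N_k\|=\infty$ almost surely.

On the other hand, \eqref{eq:block} gives
\[
N_k=x_k-x_{k'}+\sum_{j=k}^{k'-1}\big(R_j-F_j(x_j)\big).
\]
Since $\sum\kappa_j<\infty$ almost surely, \eqref{eq:drift} shows that $(N_k)$ is bounded on almost every path with bounded iterates. Such paths therefore have probability zero.
\end{proof}

\begin{remark}
The signs also help under i.i.d.\ noise. A minimal cycle has $u_l^Tu_l=p$ and $u_l^Tu_j=-1$ for $l\ne j$. Thus $\sum_l(u_0^Tu_l)^3=p^3-p$, and its periodic repetition violates P4 when $p\ge2$. For RDKW-1 with $H=I+u_0u_0^T$, the vector $g_k$ is then a nonzero constant. Under B1, B3 and B5, equation \eqref{eq:z} and Lemma \ref{le:lin} show that the error has exact order $n^{-1/6}$ in probability. With the same cycle and gains, the signs give $n^{-1/3}$.
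\end{remark}

\subsection{Random perturbations}
For independent centered noise of variance $\sigma^2$, Theorem \ref{th:clt} gives $\Gamma=\sigma^2I$. The corresponding matrix for the one-simulation algorithm with independent Bernoulli directions is $(\sigma^2+J(\theta^*)^2)I$ \cite{spall97}. Signed cycles therefore keep the variance advantage of deterministic directions. Under any correlation structure, $\operatorname{tr}\Gamma\le P\operatorname{Var}Z_0$, because the matrix with columns $u_l$ has norm $\sqrt P$. For the minimal cycle this bound is only $1+1/p$ times the value for independent noise.

A stored sequence of coin tosses cannot replace $(r_k)$ in Theorem \ref{th:iff}. For almost every sign sequence, the maximal exponential sum has order $\sqrt{N\log N}$ \cite{sz}. The factor $\hat u$ cannot remove this growth, since the average of $\|\hat u(\omega+2\pi j/P)\|^2$ over $0\le j<P$ equals $pP$. So condition (i) fails. The noise that then spoils (iii) depends on the stored sequence.

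If instead the noise is independent of freshly drawn directions, randomization handles all bounded disturbances \cite{gran,apt}. No deterministic sequence satisfying P1 can do that. If $Z_n$ is the first coordinate of $d_n$, the first coordinate of $V_k$ is $Pb_{kP}(1+o(1))$, and \eqref{eq:block} rules out bounded iterates. Some restriction such as \eqref{eq:V} is therefore unavoidable.

\section{Conclusions}
Multiplying successive cycles by the Rudin--Shapiro signs makes one- and two-simulation RDKW converge under every additive stationary noise of finite variance, which no periodic sequence achieves. The rate is $n^{-1/3}$, and among sequences with balanced moments a uniform square-root bound on exponential sums is necessary and sufficient for it. The error is asymptotically normal even under long memory. For parameter-dependent ergodic noise we have proved less: only convergence of bounded runs, for $\gamma<1/4$. Stability and rates in that model remain open, as does an analogous theory for second-order algorithms.

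\end{document}
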